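# EXACT RECOVERY THRESHOLDS FOR GENERATOR-BASED CONTINUOUS SYMMETRY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The existing stability theorem for symmetry discovery bounds the distance between the learned and true generator subspaces in terms of the ratio $\rho$ of operator error to spectral gap. Such a bound does not identify the symmetry group. We strengthen it to exact recovery for matrix Lie algebras that are closed under transposition. The isomorphism type is recovered when $\rho\le 1/(160\sqrt p)$, where $p$ is the spin of the action. The semisimple part is recovered up to an orthogonal change of coordinates when $\rho\le(1-o(1))/(2\sqrt I)$, where $I$ is its Dynkin index and $o(1)$ refers to $I\to\infty$. Neither condition involves the data dimension or the number of generators. The first threshold is optimal up to a factor $O(\sqrt{\log p})$, and the second is optimal including its leading constant. For block rotation symmetries in any dimension, $\rho\le1/160$ suffices.

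## 1 INTRODUCTION

An equivariant model is built from a group and a representation of that group. When these are unknown, one can try to learn their infinitesimal generators from data (Moskalev et al., 2022; Yang et al., 2023). The true generators form the kernel of a linear operator $\mathcal A$ (Otto et al., 2025), of which the learner has only an approximation $\widehat{\mathcal A}$.

Anonymous (2026, Theorem 3.1), which we call the *subspace theorem*, analyzes this problem. Suppose the kernel has dimension $k$, the operator error is at most $\delta$, the spectral gap is $\lambda$, and $\rho=\delta/\lambda<1/2$. Then the learned and true orthogonal projectors satisfy

$$\|\widehat P-P\|_{\rm HS}\le\sqrt{k\big(1-\sqrt{1-4\rho^2}\big)}=\sqrt{2k}\,\rho+O(\rho^3).\tag{1}$$

This bound is attained, so its constant cannot be lowered for that estimator. Its conclusion, however, leaves the group undetermined. For $k\ge2$, a generic $k$-dimensional subspace of $\mathfrak{so}(n)$ generates all of $\mathfrak{so}(n)$ under brackets, as follows from Kuranishi (1951). An arbitrarily small error in (1) is therefore compatible with learning the wrong group.

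We ask: *how small must $\rho$ be for the surrogate to determine the symmetry algebra and its action exactly?* Our answer uses the fact that the kernel is closed under brackets, which (1) does not exploit. The contributions are:

- **Second-order accuracy.** Throughout the range $\rho<1/2$, the estimator in (1) has structure constants with error $O(\rho^2)$.
- **Exact recovery.** A bracket-closed estimator recovers the isomorphism type, and the conjugacy class of the semisimple part, below explicit dimension-free thresholds.
- **Subspace accuracy.** For semisimple symmetries, exactness is compatible with (1) up to $O(\rho^3)$. In a Gaussian noise model, the first-order mean squared error falls by a factor of at least $k$.
- **Lower bounds.** In $\mathfrak{gl}(n,\mathbb R)$, the optimal worst-case threshold for conjugacy is $(\sqrt{3/2}+O(1/n))\,n^{-3/2}$. For isomorphism it is $n^{-1/2}$, up to a factor $O(\sqrt{\log n})$.

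## 2 A Hierarchy of Recovery Guarantees

We write $|x|$ for the Frobenius norm and $\|x\|$ for the operator norm. If the data distribution $q$ has identity second moment, $|x|$ is the $L^2(q)$ norm of the linear vector field defined by the matrix $x$.

Call a Lie subalgebra $\mathfrak h\subset\mathfrak{gl}(n,\mathbb R)$ *admissible* if it is closed under transposition. This covers every subalgebra of $\mathfrak{so}(n)$, the Lorentz algebras, and the symmetries in all three test environments of Anonymous (2026). An admissible algebra is the direct sum of its center and its semisimple part $\mathfrak s=[\mathfrak h,\mathfrak h]$. It can be recovered in three senses.

**Subspace.** Bound (1) belongs to the perturbation theory of singular subspaces (Wedin, 1972; Cai & Zhang, 2018). Chen (2026) proves a finite-sample guarantee of this kind for quantum symmetries. These results control angles and do not produce a Lie algebra.

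**Isomorphism type.** Semisimple Lie algebras are rigid under sufficiently small deformations; see Crainic et al. (2014). The classical arguments give a neighborhood that depends on the algebra, and the issue for learning is its size.

**Conjugacy class.** This level also determines the action on the data. Local conjugacy theorems go back to Montgomery & Zippin (1942) and Richardson (1967). The closest work on learning is LieDetect (Ennes & Tinarrage, 2023). It takes a compact group as input, fits a representation to a point cloud, and bases its guarantee on a separation between Lie subalgebras. The idea of using such rigidity for exact detection is theirs. We determine the worst-case rigidity radius, and we do not assume that the group is known.

Our proof uses the averaging method for almost homomorphisms of Grove et al. (1974) and Kazhdan (1982); see also Chirvasitu (2025). We combine it with a quadratic comparison of adjoint actions and with an application of the cut trees of Gomory & Hu (1961) to weight multiplicities.

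## 3 Stability of Lie Algebra Recovery

### 3.1 Spin, Index, and the Estimator

For $K$ real skew-symmetric and $Y$ real symmetric, put $\iota(K+Y)=K+iY$. This is an isometry from $\mathfrak{gl}(n,\mathbb R)$ onto $\mathfrak u(n)$, and it sends admissible algebras to Lie subalgebras. We define the **spin** and **index** of $\mathfrak h$ by

$$p=\max_{0\ne x\in\iota\mathfrak s}\frac{\|x\|}{\|\mathrm{ad}_{\iota\mathfrak s}\,x\|},\qquad I=\frac12\max_H|H|^2.\tag{2}$$

Here $H$ ranges over the *short coroots*, meaning the coroots of the long roots of each simple ideal of $\iota\mathfrak s$. They are Hermitian matrices with integer eigenvalues. Thus $I$ is the largest Dynkin index of a simple ideal acting on $\mathbb C^n$. If $\mathfrak s=0$, set $p=I=0$. Otherwise $p\ge1/2$, since $\|\mathrm{ad}\,x\|\le2\|x\|$.

Table 1: Spin and index. Padding with zeros changes neither, and a block-diagonal direct sum takes the maximum over its blocks.

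| Algebra and action | $p$ | $I$ |
|---|---|---|
| $\mathfrak{so}(3)$ on $\mathbb R^3$ | $1$ | $4$ |
| $\mathfrak{so}(r,m-r)$ on $\mathbb R^m$, $m\ge4$ | $1$ | $2$ |
| $\mathfrak{sl}(m,\mathbb R)$ on $\mathbb R^m$ | $1-1/m$ | $1$ |
| $\mathfrak{sl}(2,\mathbb R)$, irreducible on $\mathbb R^m$ | $(m-1)/2$ | $\binom{m+1}3$ |

Let $\mathcal H\subset\mathfrak{gl}(n,\mathbb R)$ be the linear space of candidate generators. Call an admissible algebra $\mathfrak h'\subset\mathcal H$ *feasible* if

$$\|\widehat{\mathcal A}x\|\le\delta|x|\quad\text{for all }x\in\mathfrak h'.\tag{3}$$

Among feasible algebras of the largest dimension, let $\widehat{\mathfrak h}$ be any one whose semisimple part $\widehat{\mathfrak s}$ has the smallest dimension. This rule uses only $\widehat{\mathcal A}$ and $\delta$.

### 3.2 Recovering the Algebra Exactly

Let $\widehat{\mathcal V}$ be the bottom-$k$ right singular subspace of $\widehat{\mathcal A}$, with projector $\widehat P$. This is the estimator in (1).

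**Theorem 3.1.** *Let $\mathcal A,\widehat{\mathcal A}$ be linear maps from $\mathcal H$ to a Hilbert space. Let $\mathfrak h=\ker\mathcal A$ be admissible, with dimension $k$, projector $P$, spin $p$ and index $I$. Assume:*

- *(Operator error) $\|\widehat{\mathcal A}-\mathcal A\|\le\delta$.*
- *(Spectral gap) $\|\mathcal Ax\|\ge\lambda|x|$ for all $x\in\mathcal H$ orthogonal to $\mathfrak h$.*

*If $\rho=\delta/\lambda<1/2$, then $\dim\widehat{\mathfrak h}=k$, $\|P_{\widehat{\mathfrak h}}-P\|\le2\rho$, and the following hold.*

**(a) Structure constants.** *There is an isometry $R:\mathfrak h\to\widehat{\mathcal V}$ such that, for all unit $x,y,z\in\mathfrak h$,*
$$\big|\langle[Rx,Ry],Rz\rangle-\langle[x,y],z\rangle\big|\le9\arcsin^2(2\rho).$$

**(b) Isomorphism.** *If $160\rho\sqrt p\le1$, then $\widehat{\mathfrak h}\cong\mathfrak h$ as real Lie algebras.*

**(c) Conjugacy.** *If in addition $4I\rho^2\big(1+(6000p\rho)^2\big)<1$, then $\widehat{\mathfrak s}=u\mathfrak su^T$ for some $u\in O(n)$. For an absolute constant $C$, both conditions hold whenever*
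$$\rho\,\big(2\sqrt I+CI^{1/6}\big)\le1.\tag{4}$$

**(d) Subspace error.** *Suppose $\mathfrak h$ is semisimple and the conditions of (c) hold. Among projectors onto $O(n)$-conjugates of $\widehat{\mathfrak h}$, let $\widetilde P$ be nearest to $\widehat P$ in Hilbert–Schmidt norm. Put $E=\|\widehat P-P\|_{\rm HS}$. Then*
$$\|\widetilde P-P\|_{\rm HS}\le E+C_{\mathfrak h}E^3,\qquad \widetilde P-P=\Pi(\widehat P-P)+O_{\mathfrak h}(E^2),$$
*where $\Pi$ is the orthogonal projection onto the tangent space of the conjugacy orbit at $P$.*

Appendices A.1–A.3 contain the proof. The mechanism is that bracketing with an element of $\mathfrak h$ preserves both $\mathfrak h$ and $\mathfrak h^\perp$. Tilting the algebra by an angle $\epsilon$ therefore changes its adjoint action only by a relative amount $O(p\epsilon^2)$, which leads to (b). The same tilt moves a short coroot by at most about $\epsilon\sqrt{2I}$. We show that a representation cannot change until some short coroot has moved by $\sqrt2$, which leads to (c).

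When $\mathfrak h$ is semisimple, the proof of (b) and (c) applies to every feasible algebra of dimension $k$. A candidate found by any method can then be certified by checking admissibility and one singular value, with no assumption of global optimality.

## 4 Thresholds in Synthetic Environments

### 4.1 Synthetic Tasks

**Block rotations.** The functional, distributional and PDE environments of Anonymous (2026) have symmetry $\mathfrak{so}(m)$ or $\mathfrak{so}(m)\oplus\mathfrak{so}(n-m)$. Here $p\le1$ and $I\le4$. For $\rho\le1/160$, the quantity in (c) is below $0.88$. Parts (b) and (c) thus hold for all $m$ and $n$. If no block has size two, the whole algebra is recovered up to conjugacy.

**Random perturbations.** Let $\mathcal H=\mathfrak{so}(n)$ have dimension $d$, and let $\mathfrak h$ be a proper semisimple subalgebra. Suppose all nonzero singular values of $\mathcal A$ are equal, as in the PDE environment. Take $\widehat{\mathcal A}=\mathcal A+tG$ and $\delta=t\|G\|$, with $G$ a standard Gaussian matrix.

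As $t\to0$, the space $\widehat{\mathcal V}$ is the graph of $-t\mathcal A^+G|_{\mathfrak h}+O(t^2)$. Hence $\dot P=\lim(\widehat P-P)/t$ is an isotropic Gaussian in the tangent space of the Grassmannian, of dimension $k(d-k)$. By (d), $(\widetilde P-P)/t\to\Pi\dot P$. The orbit has dimension at most $d-k$, so

$$\mathbb E\|\Pi\dot P\|_{\rm HS}^2\le\tfrac1k\,\mathbb E\|\dot P\|_{\rm HS}^2 .$$

### 4.2 Adversarial Perturbations

Call two algebras *indistinguishable at level $\rho$* if they are kernels of two operators with gap $\lambda$ that both lie within $\rho\lambda$ of a common surrogate. No estimator can then tell which algebra is the true one.

**Theorem 4.1.**

1. *For each integer $I\ge2$, there are nonconjugate admissible copies of $\mathfrak{sl}(2,\mathbb R)$, of indices $I-1$ and $I$, that are indistinguishable at level $1/(2\sqrt I)$. For $n\ge4$, such a pair exists in $\mathfrak{gl}(n,\mathbb R)$ with $I=\binom{n-1}3+1$.*
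2. *For large $m$, $\mathfrak{so}(4m)$ contains a copy of $\mathfrak{su}(2)$ of spin $m-\frac12$ and an abelian algebra that are indistinguishable at level $O(\sqrt{\log m/m})$.*
3. *At every positive level, there are indistinguishable algebras in $\mathfrak{gl}(3,\mathbb R)$, not required to be admissible, that are not isomorphic. There are also indistinguishable one-dimensional subalgebras of $\mathfrak{so}(4)$ that are not conjugate.*

The proof is in Appendix A.4. Item 1 shows that the constant $2$ in (4) is optimal, and item 2 shows that the exponent in (b) is optimal. Item 3 explains why we assume admissibility and why (c) omits the center. These are worst-case statements in the operator model of Theorem 3.1.

Lemma A.3 gives $I\le n^3/6$ and $p\le3n$. Together with the two theorems, this yields the thresholds in $n$ stated in the introduction.

## 5 Conclusion

For admissible matrix algebras, the ratio $\delta/\lambda$ that controls subspace error also controls exact identification. The spin governs recovery of the abstract algebra, and the Dynkin index governs recovery of its action.

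Three questions remain open. We give no polynomial-time algorithm for $\widehat{\mathfrak h}$, whereas $\widehat{\mathcal V}$ requires only an SVD. A factor $\sqrt{\log p}$ separates our bounds for isomorphism. Finally, (1) is stated for general vector fields, and extending exact recovery to them requires a substitute for admissibility.

# A PROOFS

## A.1 DIMENSION-FREE RIGIDITY OF SUBALGEBRAS

In this subsection all algebras lie in $\mathfrak u(n)$, where the form $\langle[x,y],z\rangle$ is alternating. Let $\theta$ denote entrywise complex conjugation, an orthogonal automorphism of $\mathfrak u(n)$.

**Proposition A.1.** *Let $\mathfrak h,\mathfrak h'\subset\mathfrak u(n)$ be $\theta$-invariant subalgebras whose projectors satisfy $\|P-P'\|\le\epsilon$. Suppose $\mathfrak s=[\mathfrak h,\mathfrak h]\neq0$ has spin $p$, and $0<\epsilon\le1/(80\sqrt p)$. Then there is an injective Lie homomorphism $\phi:\mathfrak s\to\mathfrak s'=[\mathfrak h',\mathfrak h']$ that commutes with $\theta$ and satisfies*
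$$|\phi x-x|^2\le\epsilon^2\big(1+(3000p\epsilon)^2\big)|x|^2.\tag{5}$$

*Proof.* Put $\eta=6p\epsilon^2<10^{-3}$. Write $\mathrm{ad}$ and $\mathrm{ad}'$ for the adjoint actions on $\mathfrak h$ and $\mathfrak h'$.

**Step 1: comparing adjoint actions.** Since $\epsilon<1$, the map $T=P'|_{\mathfrak h}:\mathfrak h\to\mathfrak h'$ is invertible, with singular values in $[\sqrt{1-\epsilon^2},1]$. Its orthogonal polar factor $U$ commutes with $\theta$, and $\|T-U\|\le\epsilon^2$.

Let $x\in\mathfrak s$ and $y,z\in\mathfrak h'$. We have $[y,z]\in\mathfrak h'$, and $[x,\cdot]$ preserves $\mathfrak h$ and $\mathfrak h^\perp$. Therefore

$$\langle[Tx,y],z\rangle=\langle[x,y],z\rangle=\langle[x,Py],Pz\rangle+\langle[x,P^\perp y],P^\perp z\rangle .$$

The first term on the right is $\langle T\,\mathrm{ad}(x)T^*y,z\rangle$. The second has modulus at most $2\|x\|\epsilon^2|y||z|$. Using (2) and $p\ge1/2$, we obtain

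$$\|\mathrm{ad}'(Tx)-U\,\mathrm{ad}(x)U^*\|\le(2p+2)\epsilon^2\|\mathrm{ad}\,x\|\le\eta\|\mathrm{ad}\,x\|.\tag{6}$$

**Step 2: passing to groups.** Let $S\subset O(\mathfrak h)$ and $S'\subset O(\mathfrak h')$ be the compact connected groups of inner automorphisms. Let $\Gamma=S\rtimes\mathbb Z_2$, with $\mathbb Z_2$ acting through $\theta$. Define an orthogonal representation of $\Gamma$ on $\mathfrak h'$ by $\sigma(s,a)=Us\theta^aU^*$.

Every element of $S$ is conjugate to the exponential of a point in the fundamental alcove. It thus equals $e^{\mathrm{ad}\,x}$ for some $x\in\mathfrak s$ with $\|\mathrm{ad}\,x\|\le2\pi$. For skew operators, $\|e^X-e^Y\|\le\|X-Y\|$. By (6), $\sigma(s,a)$ is within $2\pi\eta$ of $S'\theta^a$. Compactness gives a finite-valued Borel map $f$ on $\Gamma$ with

$$f(s,a)\in S'\theta^a,\qquad\sup\|f-\sigma\|\le7\eta .$$

We need one fact about logarithms. If $v\in S'$ and $\|v-\mathbf 1\|\le1$, then

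$$\log v\in\mathrm{ad}'(\mathfrak s'),\qquad\|\log v\|\le\tfrac\pi3\|v-\mathbf 1\|.\tag{7}$$

Indeed, the eigenvalue arguments of $v$ lie in $[-\pi/3,\pi/3]$, which gives the inequality. When two eigenvectors have nonzero bracket, their arguments add modulo $2\pi$, and in this range they add exactly. So $\log v$ is a derivation. It vanishes on the center, and hence is inner.

**Step 3: averaging.** This step is the Grove–Karcher–Ruh and Kazhdan argument, included to track constants. For $g,h\in\Gamma$, define

$$c(g,h)=\log\big(f(gh)f(h)^{-1}f(g)^{-1}\big)\in\mathrm{ad}'(\mathfrak s'),\qquad\Delta=\sup\|c\|.$$

By (7), $\Delta\le\frac\pi3\cdot21\eta\le22\eta$. Write $g\cdot X=f(g)Xf(g)^{-1}$. Expanding $f(ghl)$ in two ways gives

$$e^{c(gh,l)}e^{c(g,h)}=e^{c(g,hl)}e^{g\cdot c(h,l)}.$$

For skew $X,Y$ of norm at most $\Delta$, Taylor's formula gives $\|e^Xe^Y-\mathbf 1-X-Y\|\le2\Delta^2$. Apply this to both sides and integrate over $l$ with Haar probability measure. With $b(g)=\int c(g,l)\,dl$, we get

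$$\|b(gh)+c(g,h)-b(g)-g\cdot b(h)\|\le4\Delta^2 .$$

Set $f_1(g)=e^{b(g)}f(g)$. Then

$$f_1(gh)=e^{b(gh)}e^{c(g,h)}f(g)f(h),\qquad f_1(g)f_1(h)=e^{b(g)}e^{g\cdot b(h)}f(g)f(h).$$

These differ by at most $8\Delta^2$. By (7), the new defect satisfies $\Delta_1\le9\Delta^2\le\Delta/5$. Also $\sup\|f_1-f\|\le\Delta$.

Iteration converges uniformly to a Borel homomorphism $\Phi$ with $\Phi(s,a)\in S'\theta^a$ and

$$\sup\|\Phi-\sigma\|\le7\eta+\tfrac54\cdot22\eta\le35\eta .$$

The operator $M=\int\Phi(g)\sigma(g)^{-1}dg$ intertwines $\sigma$ with $\Phi$, and $\|M-\mathbf 1\|\le35\eta$. Its orthogonal polar factor $O$ therefore satisfies $O\sigma O^*=\Phi$ and $\|O-\mathbf 1\|\le70\eta$.

**Step 4: restoring the real structure.** Let $\tau=\Phi(\mathbf 1,1)=O\theta O^*$ and $v=\theta\tau\in S'$. Then $\|v-\mathbf 1\|\le35\eta$ and $\tau v\tau=v^{-1}$. By (7), the element $w=\exp(\frac12\log v)$ lies in $S'$, and $\|w-\mathbf 1\|\le19\eta$. Moreover $w\tau w^{-1}=w^2\tau=\theta$.

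The isometry $W=wOU:\mathfrak h\to\mathfrak h'$ now satisfies

$$WSW^*\subset S',\qquad W\theta=\theta W,\qquad\|W-U\|\le90\eta,\qquad\|W-T\|\le91\eta .$$

For $x\in\mathfrak s$, define $\phi x\in\mathfrak s'$ by $\mathrm{ad}'(\phi x)=W\mathrm{ad}(x)W^*$. This is an injective homomorphism that commutes with $\theta$.

**Step 5: the Frobenius estimate.** The map $W^*\phi:\mathfrak s\to\mathfrak h$ commutes with $\mathrm{ad}(\mathfrak s)$. The simple ideals $\mathfrak s_j$ are mutually orthogonal. As $\mathfrak s$-modules they are nontrivial, absolutely irreducible and pairwise inequivalent. By Schur's lemma, $\phi=c_jW$ on $\mathfrak s_j$ for real numbers $c_j\ne0$.

Choose unit $x,y,z\in\mathfrak s_j$ maximizing $\beta=\langle[x,y],z\rangle$. Then $\|\mathrm{ad}\,x\|=\beta>0$ and $[y,z]=\beta x$. It follows that $[Wy,Wz]=c_j^{-1}\beta Wx$, and so

$$c_j^{-1}\beta\,\langle Tx,Wx\rangle=\langle[Tx,Wy],Wz\rangle .$$

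By (6) and $\|W-U\|\le90\eta$, the right side is within $181\eta\beta$ of $\beta$. The factor $\langle Tx,Wx\rangle$ is within $91\eta$ of $1$. Hence

$$|c_j-1|\le\frac{272\eta}{1-181\eta}\le333\eta .$$

Thus $|\phi x-Tx|\le424\eta|x|\le3000p\epsilon^2|x|$ for every $x\in\mathfrak s$. Finally, $\phi x-Tx$ lies in $\mathfrak h'$, while $x-Tx$ is orthogonal to $\mathfrak h'$ and has norm at most $\epsilon|x|$. Pythagoras gives (5). □

## A.2 SEPARATION OF REPRESENTATIONS

**Lemma A.2.** *Let $\pi,\pi'$ be unitary representations of a compact semisimple Lie algebra on $\mathbb C^n$, extended complex-linearly. Fix a maximal torus. If $|\pi(H)-\pi'(H)|^2<2$ for every short coroot $H$, then $\pi$ and $\pi'$ are equivalent.*

*Proof.* Let $\Omega$ be the union of the two sets of weights. Let $Q_w,Q'_w$ be the weight projectors, with ranks $\mu(w),\mu'(w)$. The numbers $\nu(w,w')=\operatorname{tr}(Q_wQ'_{w'})$ are nonnegative and have marginals $\mu$ and $\mu'$. For every short coroot,

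$$\sum_{w,w'}\nu(w,w')\big(w(H)-w'(H)\big)^2=|\pi(H)-\pi'(H)|^2<2.\tag{8}$$

The Weyl group preserves multiplicities and permutes the short coroots. Averaging $\nu$ over it therefore preserves the marginals and keeps each sum in (8) below $2$. So we may assume that $\nu$ is Weyl-invariant.

For $X\subset\Omega$, define

$$\operatorname{cap}(X)=\sum_{w\in X,\ w'\notin X}\big(\nu(w,w')+\nu(w',w)\big).$$

Then $|\mu(X)-\mu'(X)|\le\operatorname{cap}(X)$. By integrality,

$$\operatorname{cap}(X)<1\ \Longrightarrow\ \mu(X)=\mu'(X).\tag{9}$$

Fix a short coroot $H$. For $t\in\mathbb Z+\frac12$, let $X_t=\{w:w(H)>t\}$. Weights take integer values on $H$, so (8) gives

$$\sum_t\operatorname{cap}(X_t)=\sum_{w,w'}\nu(w,w')\,|w(H)-w'(H)|<2 .$$

The reflection in $H$ maps $X_t$ to the complement of $X_{-t}$. The distinct indices $t$ and $-t$ thus contribute equally, and every $X_t$ has capacity below $1$. Short coroots span the Cartan subalgebra. Hence any two distinct weights are separated by a cut of capacity below $1$.

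The theorem of Gomory & Hu (1961) states that, for symmetric nonnegative edge weights on a finite set, there is a tree on that set such that deleting any edge $ww'$ splits the set into a minimum cut between $w$ and $w'$. Take such a tree on $\Omega$ and choose a root. By (9), $\mu-\mu'$ sums to zero over the subtree rooted at each non-root vertex. It also sums to zero over $\Omega$. Subtracting the sums at the children of a vertex $w$ gives $\mu(w)=\mu'(w)$. The two characters agree, so the representations are equivalent. □

**Lemma A.3.** *Every admissible algebra in $\mathfrak{gl}(n,\mathbb R)$ satisfies $I\le\binom{n+1}3$ and $p^3\le144I$.*

*Proof.* On an irreducible $\mathfrak{sl}_2$-module of dimension $m$, the coroot has squared norm $2\binom{m+1}3$. This expression is superadditive in $m$, which gives the first bound.

For the second, assume $\mathfrak s\ne0$. Choose a Hermitian $x\in i\,\iota\mathfrak s$ with $\|\mathrm{ad}\,x\|=1$ and largest eigenvalue $p$. Choose positive roots for which $x$ is dominant. Then $p=\Lambda(x)$ for the highest weight $\Lambda$ of some irreducible summand of $\mathbb C^n$. Let $w_0$ be the longest Weyl element. Since $x$ is traceless on that summand, its least eigenvalue there satisfies $\Lambda(w_0x)\le0$.

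The element $w_0$ is a product of reflections in pairwise strongly orthogonal positive roots $\beta$ (Kostant, 2012). Let $H_\beta$ be their coroots, and put $\ell_\beta=\Lambda(H_\beta)\in\mathbb Z_{\ge0}$. Suppose $r$ of the $\ell_\beta$ are nonzero and the largest is $\ell$. Then

$$p\le\Lambda(x-w_0x)=\sum_\beta\beta(x)\ell_\beta\le r\ell .$$

The corresponding copies of $\mathfrak{sl}_2$ commute. Under them, the highest weight vector generates $\bigotimes_\beta\mathbb C^{\ell_\beta+1}$. Squared coroot lengths within a simple ideal differ by a factor of at most $3$. For $\beta$ with $\ell_\beta=\ell$, we conclude that

$$6I\ge|H_\beta|^2\ge2\binom{\ell+2}3\,2^{r-1}\ge\frac{\ell^3}3\cdot\frac{r^3}8\ge\frac{p^3}{24}.\qquad\square$$

## A.3 PROOF OF THEOREM 3.1

If $\|\widehat{\mathcal A}x\|\le\delta|x|$, then

$$\lambda|P^\perp x|\le\|\mathcal Ax\|\le2\delta|x|.\tag{10}$$

Since $2\rho<1$, the projector $P$ is injective on every feasible algebra. The true algebra is feasible. Therefore $\dim\widehat{\mathfrak h}=k$ and $\dim\widehat{\mathfrak s}\le\dim\mathfrak s$. As the two algebras have equal dimension, (10) gives $\|P_{\widehat{\mathfrak h}}-P\|\le2\rho$. All claims are immediate if $\rho=0$, so assume $\rho>0$.

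**(a)** By the min–max principle, (10) also holds on $\widehat{\mathcal V}$. Its principal angles $\alpha_j$ with $\mathfrak h$ are thus at most $\alpha=\arcsin(2\rho)$. Choose principal vectors $v_j\in\mathfrak h$ and, for the nonzero angles, orthonormal $w_j\perp\mathfrak h$ such that

$$R_tv_j=\cos(t\alpha_j)v_j+\sin(t\alpha_j)w_j$$

defines isometries with $R_1\mathfrak h=\widehat{\mathcal V}$. Then $\|R_t'\|\le\alpha$, $\|R_t''\|\le\alpha^2$, and $R_0'\mathfrak h\perp\mathfrak h$.

The trilinear form $\langle[x,y],z\rangle$ has norm at most $2$. It vanishes when two arguments lie in $\mathfrak h$ and the third lies in $\mathfrak h^\perp$. This follows from admissibility and the identity $\langle[x,y],z\rangle=\langle y,[x^T,z]\rangle$. So $F(t)=\langle[R_tx,R_ty],R_tz\rangle$ satisfies $F'(0)=0$ and $|F''|\le18\alpha^2$. Take $R=R_1$.

**(b)** If $\mathfrak s=0$, then $\widehat{\mathfrak s}=0$, and both (b) and (c) follow. Otherwise, apply Proposition A.1 to $\iota\mathfrak h$ and $\iota\widehat{\mathfrak h}$ with $\epsilon=2\rho$.

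Since $\phi$ commutes with $\theta$, its complex-linear extension restricts to an injective homomorphism $\phi:\mathfrak s\to\widehat{\mathfrak s}$ that commutes with transposition. It is onto because $\dim\widehat{\mathfrak s}\le\dim\mathfrak s$. The two centers then have equal dimension, so $\widehat{\mathfrak h}\cong\mathfrak h$.

**(c)** By (5), every short coroot satisfies

$$|\phi H-H|^2\le8I\rho^2\big(1+(6000p\rho)^2\big)<2 .$$

By Lemma A.2, $\phi$ and the inclusion of $\mathfrak s$ are equivalent over $\mathbb C$. Both are real representations, so they are equivalent over $\mathbb R$.

Let $L$ be a real invertible matrix with $Lx=\phi(x)L$ for all $x\in\mathfrak s$. Transposing this identity for $x^T$ gives $xL^T=L^T\phi(x)$. Hence $L^TL$ commutes with $\mathfrak s$, and the orthogonal matrix $u=L(L^TL)^{-1/2}$ satisfies $\phi(x)=uxu^T$.

To check (4), put $C_0=18000^2$, $C=2C_0$ and $t=1+C_0I^{-1/3}$. Condition (4) says $4I\rho^2\le t^{-2}$. Lemma A.3 gives $p\le6I^{1/3}$. It follows that $p\rho^2\le6/C^2$ and $1+(6000p\rho)^2\le t$, so both conditions hold.

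**(d)** By (c), $P$ and $\widetilde P$ lie on the same $O(n)$-orbit. This is a compact smooth submanifold of the space of operators, whose Hilbert–Schmidt norm we denote here by $|\cdot|$. Hence there is $\kappa=\kappa(\mathfrak h)$ such that

$$|\langle N,Q'-Q\rangle|\le\kappa|N|\,|Q'-Q|^2$$

for all orbit points $Q,Q'$ and all normal vectors $N$ at $Q$.

The vector $N=\widehat P-\widetilde P$ is normal at $\widetilde P$, and $D=|P-\widetilde P|\le2E$. Therefore

$$E^2\ge D^2+|N|^2-2\kappa|N|D^2\ge D^2-\kappa^2D^4\ge D^2-16\kappa^2E^4 .$$

This gives $D\le E+8\kappa^2E^3$. The second claim holds because the nearest-point map is smooth near the orbit and has derivative $\Pi$ at $P$. □

## A.4 PROOF OF THEOREM 4.1

Given algebras with projectors $P_0,P_1$, put $\mathcal A_j=\lambda(\mathbf 1-P_j)$ and $\widehat{\mathcal A}=(\mathcal A_0+\mathcal A_1)/2$. This makes them indistinguishable at level $\|P_0-P_1\|/2$. It remains to construct close pairs.

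**Item 1.** Let $\pi$ be a real representation of $\mathfrak{sl}(2,\mathbb R)$ of index $I-1$ that commutes with transposition. Then $\langle\pi x,\pi y\rangle=(I-1)\langle x,y\rangle$. Consider the images of

$$x\mapsto\pi(x)\oplus0_2\qquad\text{and}\qquad x\mapsto\pi(x)\oplus x .$$

All principal angles between them have squared cosine $(I-1)/I$, so $\|P_0-P_1\|=I^{-1/2}$. The subspaces of vectors that they annihilate have different dimensions, so they are not conjugate. For general $I$, let $\pi$ be $I-1$ copies of the standard representation. For given $n$, let $\pi$ be irreducible of dimension $n-2$.

**Item 2.** We first approximate a weighted shift by a normal matrix, using a standard computation for Gaussian polynomials (cf. Edelman & Kostlan, 1995). On $\mathbb C^m$, let $Be_r=\sqrt{r+1}\,e_{r+1}$ for $0\le r\le m-2$, and let $Be_{m-1}=0$. Let $\xi$ be a standard complex Gaussian vector and put $Z=B-\xi e_{m-1}^*$. Then $\mathbb E|Z|^2=m(m+1)/2$.

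In the basis $z^r/\sqrt{r!}$, the matrix $Z$ represents multiplication by $z$ modulo

$$\chi(z)=z^m+\sqrt{(m-1)!}\sum_{r<m}\xi_r\frac{z^r}{\sqrt{r!}} .$$

So its eigenvalues $z_j$ are the roots of $\chi$. For $|z|^2=t<m$, Markov's inequality for a Poisson variable gives

$$\operatorname{Var}\chi(z)=(m-1)!\sum_{r<m}\frac{t^r}{r!}\ge(m-1)!\,e^t(1-t/m).$$

Also $\mathbb E\log|\chi(z)|^2\ge\log\operatorname{Var}\chi(z)-1$. For a centered complex Gaussian the deficit is Euler's constant, and adding a mean cannot decrease the expectation, by subharmonicity.

Jensen's formula and the identity $\int_0^\infty\log^+(s/t)\,dt=s$ now give

$$\begin{aligned}\mathbb E\sum_j|z_j|^2&\ge\int_0^m\Big(\log(m-1)!+t+\log(1-t/m)-1-m\log t\Big)dt\\&\ge\frac{m^2}2-m\log m-2m,\end{aligned}$$

where we used $\log(m-1)!\ge m\log m-m-\log m$.

In a Schur basis of $Z$, the off-diagonal part of $Z$ has squared norm $|Z|^2-\sum|z_j|^2$. Let $N$ be the diagonal part of $B$ in that basis. Then

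$$|B-N|^2\le2\Big(|Z|^2-\sum|z_j|^2\Big)+2|\xi|^2,$$

and the right side has mean at most $2m\log m+7m$. So there is a normal $N$ with

$$\|N\|\le\|B\|\le\sqrt m,\qquad|B-N|=O(\sqrt{m\log m}).\tag{11}$$

Now let $J_1,J_2,J_3$ be the Hermitian spin matrices on $\mathbb C^{2m}$, with $j=m-\frac12$. Writing $J_+=J_1+iJ_2$, they are given by

$$J_3e_r=(r-j)e_r,\qquad J_+e_r=\sqrt{(r+1)(2m-1-r)}\,e_{r+1}.$$

Delete the entry of $J_+$ that joins $e_{m-1}$ to $e_m$, which has size $m$. On the first $m$ coordinates, the remaining blocks have the form of Holstein & Primakoff (1940):

$$J_3=BB^*-j,\qquad J_+=(2m-BB^*)^{1/2}B .$$

Replace $B$ by $N$ in both expressions. The resulting matrices are diagonal in a common orthonormal basis.

To bound the change, note that $|BB^*-NN^*|\le2\sqrt m\,|B-N|$. The function $\sqrt{2m-t}$ is $1/(2\sqrt m)$-Lipschitz on $[0,m]$, and it has the same Frobenius Lipschitz constant on Hermitian matrices with spectrum there. By (11), both blocks change by $O(m\sqrt{\log m})$. The other half is treated in the same way, because $e_r\mapsto e_{2m-1-r}$ sends $(J_3,J_+)$ to $(-J_3,J_+^*)$.

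We obtain commuting Hermitian matrices $D_a$ with $|J_a-D_a|=O(m\sqrt{\log m})$. The $J_a$ are orthogonal, with $|J_a|^2=m(4m^2-1)/6$. For large $m$, the real spans of $\{iJ_a\}$ and $\{iD_a\}$ are thus three-dimensional, and their projectors differ by $O(\sqrt{\log m/m})$. The realification $\mathfrak u(2m)\subset\mathfrak{so}(4m)$ preserves angles and spin.

**Item 3.** Let $E_{ab}$ be the matrix units. The span of

$$E_{12}-E_{21},\qquad E_{31}-tE_{13},\qquad E_{32}-tE_{23}$$

is isomorphic to $\mathfrak{so}(3)$ for $t>0$ and to $\mathfrak{so}(2,1)$ for $t<0$. It varies continuously through $t=0$. This is the contraction of İnönü & Wigner (1953).

Finally, for $0\ne K\in\mathfrak{so}(2)$, the lines spanned by $K\oplus tK$ with $0\le t\le1$ vary continuously. Their eigenvalue ratios differ, so they are pairwise nonconjugate. □
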